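# Local Convergence of the *EM* Algorithm in Singular Analytic Models, Uniformly in the Sample Size

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The convergence theory of Dempster, Laird and Rubin ends at a stationary point, and gives no useful rate when the information matrix is singular. We treat $n$ independent observations from a correctly specified analytic model that satisfies a moment condition and may have arbitrary singularities. Consider generalized EM sequences that remain in a compact set, gain at least a fixed multiple of the squared gradient at each step, and start in a fixed Kullback–Leibler neighbourhood of the true distribution. After $O(n^{1-2/m})$ iterations, for a finite $m>2$ depending on the model, every such sequence is within $O_P(1)$ of the maximum of the total log-likelihood on that set. From then on its fitted density has error $O_P(n^{-1/2})$.

Under the original step-length condition the sequence converges. If it also matches the population iteration at each fixed step, it follows that iteration to a particular point of the likelihood ridge for any $o(n)$ steps. Neither order can be improved in general. For over-fitted normal location mixtures with means in a box, $O(\sqrt n)$ iterations suffice.

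*Keywords*: EM ALGORITHM; MAXIMUM LIKELIHOOD; SINGULAR MODEL; LIKELIHOOD RIDGE; ŁOJASIEWICZ INEQUALITY; OVER-FITTED MIXTURE

## 1. INTRODUCTION

This paper strengthens the convergence theorem of Dempster, Laird and Rubin (1977), cited below as DLR. Their Theorem 1 shows that a generalized EM (GEM) step cannot lower the likelihood. Their Theorem 2 asserts that the iterates converge if the likelihood is bounded and each gain dominates the squared step. Their Theorem 4 identifies the limit as a stationary point and gives the local rate through the derivative of the EM map. Theorem 2 is false as stated (Boyles, 1983; Wu, 1983), but for analytic likelihoods it can be repaired by the inequality of Łojasiewicz (1963).

The repair leaves open three questions. Is the limit close to maximum likelihood? How many iterations are needed when the EM map has a unit eigenvalue? Where on a ridge do the iterates settle? The constants in the Łojasiewicz inequality depend on the sample, so it does not answer these questions as $n$ grows. They are hardest in singular models, such as mixtures with too many components or factor analysis with too many factors.

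A simple case shows what to expect. Fit $\frac12N(\phi,1)+\frac12N(-\phi,1)$ to a standard normal sample. The iteration is

$$\phi^{(p+1)}=n^{-1}\sum_i y_i\tanh(\phi^{(p)}y_i). \tag{1.1}$$

Its population version has derivative 1 at the true value $\phi=0$. Our general theory shows that, with probability tending to one,

$$|\phi^{(p)}|\le C\{p^{-1/2}+(W_n/n)^{1/4}\}\quad\text{for all }p\ge1, \tag{1.2}$$

where $W_n$ has bounded expectation. For this model, bounds of this kind were obtained, up to small losses, by Dwivedi *et al.* (2020a) and Wu and Zhou (2021). Their arguments use the explicit form of (1.1).

We prove an analogue of (1.2) for every model satisfying the analyticity and moment condition of Section 2, for sequences that stay in a compact set, make adequate progress and start close enough to the true distribution. We assume no identifiability, no contraction and no knowledge of the singularity. The key fact is that the sample likelihood obeys a Łojasiewicz inequality with constants free of $n$, everywhere in a fixed neighbourhood of the truth except where the fit is already accurate to order $n^{-1/2}$.

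Section 2 gives the definitions. Section 3 proves the general results and reviews earlier work. Section 4 verifies the hypotheses in standard models and shows that the bounds are sharp.

## 2. DEFINITIONS

Let $y_1,\dots,y_n$ be independent with density $g_0=g(\cdot\mid\phi_0)$, where $\phi\in\mathbb R^r$. Each $y_i$ is an incomplete view of a unit with density $f(x\mid\phi)$. Write $P_n$ for the sample average and $E$ for expectation under $g_0$. We scale the functions of DLR by $1/n$:

$$L(\phi)=P_n\log g(y\mid\phi),\qquad Q(\phi'\mid\phi)=P_nE\{\log f(x\mid\phi')\mid y,\phi\}.$$

The proof of DLR's Theorem 1 gives

$$L(\phi')-L(\phi)\ge Q(\phi'\mid\phi)-Q(\phi\mid\phi). \tag{2.1}$$

Equality holds at $\phi'=\phi$. Hence, when both sides are differentiable, the gradient of $Q(\cdot\mid\phi)$ at $\phi$ is $DL(\phi)$.

*Definition.* A finite or infinite GEM sequence is *progressive* if, for a fixed $\gamma>0$,

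$$Q(\phi^{(p+1)}\mid\phi^{(p)})-Q(\phi^{(p)}\mid\phi^{(p)})\ge\gamma\,|DL(\phi^{(p)})|^2. \tag{2.2}$$

Section 4 verifies (2.2) for exact M-steps in several classes of models. It then also holds for any step that secures a fixed fraction of the exact gain. Some results use in addition condition (2) of DLR's Theorem 2, namely

$$Q(\phi^{(p+1)}\mid\phi^{(p)})-Q(\phi^{(p)}\mid\phi^{(p)})\ge\lambda\,|\phi^{(p+1)}-\phi^{(p)}|^2 \tag{2.3}$$

for a fixed $\lambda>0$.

Fix a compact set $\mathcal C\subset\mathbb R^r$ containing $\phi_0$, and put $R(y,\phi)=g(y\mid\phi)/g_0(y)$.

*Condition A.* There is an open set $U\subset\mathbb C^r$ containing $\mathcal C$ with the following properties. For real $\phi\in U$, $g(\cdot\mid\phi)$ is a probability density with the same support as $g_0$. Each $R(y,\cdot)$ extends holomorphically to $U$. Finally $E(A^2B)<\infty$, where

$$A(y)=\sup_U|R(y,\cdot)|,\qquad B(y)=\sup_{U\cap\mathbb R^r}1/R(y,\cdot).$$

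Note that $A,B\ge1$. The condition is placed on $R$ and not on $\log R$, because for normal mixtures the logarithm has no holomorphic extension to a neighbourhood independent of $y$.

We use three measures of discrepancy:

$$K(\phi)=-E\log R,\qquad K_n(\phi)=-P_n\log R=L(\phi_0)-L(\phi),\qquad \chi^2(\phi)=E(R-1)^2.$$

The quantity $\chi$ dominates the Hellinger distance from $g_0$. The *ridge* is the set $Z=\{\phi\in\mathcal C:\chi(\phi)=0\}$, which need not be a manifold. Put

$$\kappa_0=\inf\{K(\phi):\phi\in\mathcal C,\ DK(\phi)=0,\ K(\phi)>0\},$$

with $\kappa_0=\infty$ if there is no such point. Thus $\kappa_0$ is the level of the best false stationary point of the population likelihood.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $p$, the sample or the sequence. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

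We shall use the uniform law of large numbers (Jennrich, 1969): if a function of $(y,\phi)$ is continuous in $\phi$ on a compact set and has an integrable envelope, its sample average converges uniformly in probability to its continuous mean. Since $|\log R|\le A+B$ and, by Cauchy's estimate, $|D\log R|\le CAB$, it follows that $K_n\to K$ and $DK_n\to DK$ uniformly on $\mathcal C$.

## 3. GENERAL PROPERTIES

We need the following form of resolution of singularities (Hironaka, 1964; Bierstone and Milman, 1988, Section 4). Let $F$ be real analytic on an open set $O$ and not identically zero on any component. Then there are a real analytic manifold $N$ and a proper surjective analytic map $\sigma:N\to O$ such that, in suitable coordinates $u$ about each point of $N$, the function $F\circ\sigma$ is a monomial times a non-vanishing analytic function.

Under Condition A, $\chi^2$ is analytic on $U\cap\mathbb R^r$. On a component where it vanishes identically we have $K_n\equiv0$ almost surely, and Theorem 1 below is trivial there. We discard such components and take $\sigma$ to resolve $\chi^2$ on the rest. For a multi-index $k$ write $u^k=\prod u_i^{k_i}$ and $|k|=\sum k_i$.

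*Lemma 1.* Each point of $\sigma^{-1}(Z)$ is the origin of coordinates $u$ in which, for almost every $y$,

$$R(y,\sigma(u))=1+u^k a(y,u),\qquad k\ne0. \tag{3.1}$$

Here $a(y,\cdot)$ is holomorphic on a fixed polydisc, $|a|\le CA(y)$, $Ea(y,u)=0$ and $Ea(y,0)^2>0$.

*Proof.* Since $\chi^2\ge0$ vanishes at the point, $\chi^2\circ\sigma=u^{2k}v(u)$ with $k\neq0$ and $v(0)>0$. Extend $\sigma$ holomorphically to a small polydisc that it maps into $U$. There $F=R(y,\sigma(u))-1$ is holomorphic and $|F|\le2A$.

Fix $i$, and expand $F=\sum_jF_j(y,u')u_i^j$, where $u'$ denotes the other coordinates. By Cauchy's estimates the series converges in $L^2(g_0)$. For real $u$ its norm is $O(|u_i|^{k_i})$. Hence $F_j(y,u')=0$ almost surely for each $j<k_i$ and each real $u'$. Taking a countable dense set of $u'$ shows that $F_j(y,\cdot)\equiv0$ for almost every $y$.

Thus $u^k$ divides $F$, and Schwarz's lemma in each variable gives $|a|\le CA$. For real $u$ with $u^k\neq0$ we have $Ea=0$, because $ER=1$, and $Ea^2=v(u)$. The assertions follow by continuity and the identity theorem. ∎

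*Theorem 1.* Assume Condition A. Then $\kappa_0>0$, and there are an integer $m\ge2$ and random variables $W_n\ge1$, with $\sup_nEW_n<\infty$, that have the following property. Put $w=W_n/n$. For every $\kappa<\kappa_0$, w.h.p., for all $\phi\in\mathcal C$,

$$c\chi^2(\phi)-w\le K_n(\phi)\le C\chi^2(\phi)+w, \tag{3.2}$$

and

$$|DL(\phi)|\ge cK_n(\phi)^{1-1/m}\quad\text{whenever }2w\le K_n(\phi)\le\kappa. \tag{3.3}$$

If $\chi^2(\phi)\ge c|\phi-\phi_0|^{m_0}$ on $\mathcal C$ for an integer $m_0\geq2$, one may take $m=m_0$.

*Proof.* Work first in one chart from Lemma 1, and put

$$z=u^k,\qquad b_i=k_ia+u_i\partial_ia,\qquad \xi(u)=\sqrt n\,P_na(y,u).$$

The function $\xi$ is holomorphic, and $E|\xi(u)|^2\le CEA^2$. Let $\Xi$ be the supremum of $|\xi|^2+|D\xi|^2$ over the polydisc of half the radius. Cauchy's formula bounds $\Xi$ by a multiple of the integral of $|\xi|^2$ over an intermediate torus. Hence $E\Xi\le C$.

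We have $-\log(1+x)=-x+x^2h(x)$, where $h(x)=\int_0^1t(1+tx)^{-1}dt$. Also $u_i\partial_i(za)=zb_i$. Therefore, for real $u$,

$$K_n\circ\sigma=-\frac{z\xi}{\sqrt n}+z^2P_n\{a^2h(za)\}, \tag{3.4}$$

$$u_i\partial_i(K_n\circ\sigma)=-\frac{z(k_i\xi+u_i\partial_i\xi)}{\sqrt n}+z^2P_n\Big\{\frac{ab_i}{1+za}\Big\}. \tag{3.5}$$

On the smaller polydisc the two expressions in braces are continuous in real $u$ and dominated by $CA^2B$. At $u=0$ their expectations are $v(0)/2$ and $k_iv(0)$.

Choose a small real cube $V\subset(-1,1)^{\dim N}$ about the origin. On $V$, the ratio $\chi^2\circ\sigma/z^2=v$ lies between positive constants. So do the two expectations, for every $i$ with $k_i\ge1$. By the uniform law of large numbers, the same is true w.h.p. of the two sample averages.

For any $\delta>0$, the first terms on the right of (3.4) and (3.5) are at most $\delta z^2+C_\delta\Xi/n$ in absolute value. Take $\delta$ small and fixed. If $w$ is at least a large multiple of $\Xi/n$, then (3.4) gives (3.2) on $\sigma(V)$.

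Suppose now that $K_n\ge2w$ at $\sigma(u)$. Then $Cz^2\ge K_n-w\ge K_n/2\ge w$. Increasing the multiple if necessary, we obtain from (3.5)

$$cz^2\le u_i\partial_i(K_n\circ\sigma)\le|DL(\sigma(u))|\,|u_i\partial_i\sigma(u)|\qquad(k_i\ge1). \tag{3.6}$$

Among these $i$, choose one with $|u_i|$ least. Then $|u_i\partial_i\sigma|\le C|u_i|\le C|z|^{1/|k|}$. For every $m\ge2|k|$ it follows that

$$|DL|\ge c(z^2)^{1-1/m}\ge cK_n^{1-1/m}.$$

Since $\sigma$ is proper, finitely many of the open cubes cover $\sigma^{-1}(Z)$. By compactness and surjectivity, their images cover $\{\phi\in\mathcal C:\chi\le\chi_0\}$ for some $\chi_0>0$. Let $m$ be the largest value of $2|k|$ over these charts. Let $W_n$ be 1 plus a large multiple of the sum of their variables $\Xi$.

The population version of (3.5) has no first term, so $DK\ne0$ wherever $0<\chi\le\chi_0$. On the compact set $\{\phi\in\mathcal C:\chi\ge\chi_0\}$, the function $K$ lies between positive constants. Hence $\kappa_0>0$.

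On that compact set, (3.2) follows from the uniform convergence of $K_n$. For (3.3), choose $\kappa<\kappa'<\kappa_0$. The gradient $DK$ is bounded away from zero on the part of the set where $K\le\kappa'$. That part contains w.h.p. all points of the set with $K_n\le\kappa$, and $DK_n\to DK$ uniformly. This proves (3.3).

For the last assertion, let $\sigma$ resolve $\chi^2(\phi)|\phi-\phi_0|^2$. Each factor then becomes a monomial times a unit, so the argument above is unchanged. Moreover $|\sigma-\phi_0|^2$ is $u^{2l}$ times a unit, so $u^l$ divides every component of $\sigma-\phi_0$. Where $\sigma(u)\in\mathcal C$ we get

$$|u_i\partial_i\sigma|\le C|u^l|\le C|\sigma(u)-\phi_0|\le C|z|^{2/m_0}.$$

Substitution in (3.6) gives (3.3) with $m=m_0$. ∎

*Corollary 1.* W.h.p., every stationary point $\phi\in\mathcal C$ of $L$ with $K_n(\phi)\le\kappa$ satisfies

$$\chi^2(\phi)\le CW_n/n,\qquad n\{\max_{\mathcal C}L-L(\phi)\}\le3W_n. \tag{3.7}$$

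*Proof.* By (3.3), $K_n(\phi)<2w$. By (3.2), $K_n\ge-w$ on $\mathcal C$, and $c\chi^2(\phi)\le3w$. ∎

We now state the main result. Put $\varepsilon_p=(1+p)^{-m/(m-2)}$ if $m>2$. If $m=2$, put $\varepsilon_p=e^{-c_1p}$ for a suitable constant $c_1>0$.

*Theorem 2.* Assume Condition A and let $\kappa<\kappa_0$. W.h.p., the following statements hold simultaneously for all progressive GEM sequences in $\mathcal C$ with $K(\phi^{(0)})\le\kappa$.

(a) For every $p$ we have $K_n(\phi^{(p)})\le\max(2w,C\varepsilon_p)$. Consequently

$$\chi^2(\phi^{(p)})\le C(\varepsilon_p+w),\qquad \max_{\mathcal C}L-L(\phi^{(p)})\le C(\varepsilon_p+w). \tag{3.8}$$

(b) If (2.3) holds, then for all $q\le p$

$$\sum_{j=q}^{p-1}|\phi^{(j+1)}-\phi^{(j)}|\le C\{K_n(\phi^{(q)})+w\}^{1/m}+C\{(p-q)w\}^{1/2}. \tag{3.9}$$

(c) If (2.3) holds and the sequence is infinite, it converges to a stationary point that satisfies (3.7).

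*Proof.* Apply Theorem 1 with some $\kappa'\in(\kappa,\kappa_0)$. Write $e_j=K_n(\phi^{(j)})$ and $\Delta_j=e_j-e_{j+1}$. W.h.p. $e_0\le\kappa'$ for all the starting values considered. By (2.1), the $e_j$ are non-increasing. By (2.1), (2.2) and (3.3),

$$\Delta_j\ge c\,e_j^{2-2/m}\quad\text{whenever }e_j\ge2w. \tag{3.10}$$

(a) Suppose that $e_p\ge2w$, so that (3.10) applies to all $j<p$. If $m=2$, it gives geometric decay. If $m>2$, put $\beta=1-2/m$. Convexity of $x^{-\beta}$ gives

$$e_{j+1}^{-\beta}-e_j^{-\beta}\ge\beta e_j^{-1-\beta}\Delta_j\ge\beta c.$$

In either case $e_p\le C\varepsilon_p$. Now (3.8) follows from (3.2).

(b) Put $\tilde e_j=e_j+w$, which is non-negative by (3.2). If $e_j\ge2w$, then $\tilde e_j\le\frac32e_j$. By (2.3), (3.10) and concavity,

$$|\phi^{(j+1)}-\phi^{(j)}|\le C\Delta_j^{1/2}\le C\Delta_j\,\tilde e_j^{-1+1/m}\le C\big(\tilde e_j^{1/m}-\tilde e_{j+1}^{1/m}\big).$$

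These steps contribute at most $C\tilde e_q^{1/m}$. The steps with $e_j<2w$ have total gain at most $3w$. By (2.3) and the Cauchy–Schwarz inequality, they contribute at most $\{3(p-q)w/\lambda\}^{1/2}$.

(c) Fix the sample, and let $L^*=\lim L(\phi^{(p)})$. If $L^*$ is attained at a finite stage, the sequence is constant thereafter by (2.3). Otherwise we use the Łojasiewicz inequality for the analytic function $L$. It gives $c'>0$ and $m'\ge2$, depending on the sample, such that $|DL|\ge c'|L^*-L|^{1-1/m'}$ at all points of $\mathcal C$ where $|L^*-L|$ is small. The telescoping argument in (b), with $L^*-L(\phi^{(j)})$ in place of $\tilde e_j$, shows that the path has finite length. The limit is stationary by (2.2), and Corollary 1 applies. ∎

For $m>2$, (3.8) reaches order $1/n$ after $n^{1-2/m}$ iterations; for $m=2$ it does so after $O(\log n)$. Since $m$ is finite, this is always $o(n)$. The next result shows that the user need not know $m$.

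*Corollary 2.* For an infinite sequence as in Theorem 2, let $T$ be the first $p$ at which the next step raises the total log-likelihood $nL$ by less than $(\log n)/n$. Then w.h.p. $T\le4W_nn/\log n$, and $\phi^{(T)}$ satisfies (3.7).

*Proof.* For large $n$, part (a) gives $e_p\le2w$ at some $p\le n/\log n$. The later gains sum to at most $3w$. At most $3W_nn/\log n$ of them can be as large as $(\log n)/n^2$, which proves the bound on $T$.

If $e_T\ge2w$, then (3.10) gives $e_T\le C\{(\log n)/n^2\}^{m/(2m-2)}=o(1/n)$. For large $n$ this contradicts $w\ge1/n$. Thus $e_T<2w$, and (3.7) follows as in Corollary 1. ∎

We turn to the position of the iterates on the ridge.

*Theorem 3.* Assume Condition A. Let $p_n\to\infty$ with $p_n/n\to0$. Suppose that w.h.p. $\phi_n^{(0)},\dots,\phi_n^{(p_n)}$ is a sequence as in Theorem 2 that satisfies (2.3). Suppose also that, for each fixed $p$, $\phi_n^{(p)}$ converges in probability to a non-random $\bar\phi^{(p)}$. Then $\bar\phi^{(p)}$ converges to a point $\bar\phi\in Z$, and

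$$\max_{p\le p_n}|\phi_n^{(p)}-\bar\phi^{(p)}|\to0\quad\text{in probability}. \tag{3.11}$$

If $p_n=\lceil n/\log n\rceil$, then $\phi_n^{(p_n)}\to\bar\phi$ in probability and $\chi(\phi_n^{(p_n)})=O_P(n^{-1/2})$.

*Proof.* Fix $q\le p$ and let $n\to\infty$ in Theorem 2(a) and (b). This gives $|\bar\phi^{(p)}-\bar\phi^{(q)}|\le C\varepsilon_q^{1/m}$ and $\chi^2(\bar\phi^{(p)})\le C\varepsilon_p$. Hence $\bar\phi^{(p)}$ converges to a point of $Z$.

For $q\le p\le p_n$, the same bounds give w.h.p.

$$|\phi_n^{(p)}-\bar\phi^{(p)}|\le|\phi_n^{(q)}-\bar\phi^{(q)}|+C(\varepsilon_q+w)^{1/m}+C(p_nw)^{1/2}.$$

Since $p_nw\to0$ in probability, we obtain (3.11) by letting first $n$ and then $q$ tend to infinity. The last assertion follows from (3.11) and (3.8). ∎

We close this section with the relation to earlier work. For a fixed sample, Wu (1983) and Vaida (2005) gave conditions for stationarity and for convergence, and Kunstner *et al.* (2021) gave non-asymptotic bounds on a measure of stationarity. Convergence under a Łojasiewicz inequality is due to Absil *et al.* (2005) and Attouch and Bolte (2009). It has been developed for EM by Noll (2025) and for Bregman methods by Chen *et al.* (2026). The bare convergence in Theorem 2(c), and the recursion and telescoping in its proof, belong to that tradition.

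Among bounds that are uniform in $n$, those of Balakrishnan *et al.* (2017) require the population iteration to be a contraction. Dwivedi *et al.* (2020a, b) and Wu and Zhou (2021) analyse particular two-component mixtures. Ho *et al.* (2020) and Ren *et al.* (2022) treat general iterations near a single true parameter, but assume both a population rate and a bound on the sampling perturbation. Theorem 1 derives what is needed from Condition A, and allows an arbitrary ridge.

Xu *et al.* (2024) and Zhou *et al.* (2025) obtain global results for gradient EM in over-fitted normal mixtures whose true distribution is a single normal or is well separated. Several of these papers give explicit dependence on dimension, or allow random starting values. We do neither: our constants, and in general $m$ and $\kappa_0$, are not explicit.

The factorization (3.1) and the expansion (3.4) follow Watanabe (2009), who used resolution to study the global maximum and the Bayes integral. Feehan (2019) derives the classical Łojasiewicz inequality from resolution. The step that appears to be new is to apply the fields $u_i\partial_i$ to the sample likelihood, as in (3.5). These fields preserve the factor $u^k$ in the noise, and so control all nearby stationary points and the iterations that lead to them.

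## 4. EXAMPLES

### 4.1. *Exponential Families*

Suppose that $f(x\mid\phi)=b(x)\exp\{\eta(\phi)t(x)^{\mathrm T}-\alpha(\phi)\}$, where $\eta$ and $\alpha$ are twice continuously differentiable near the interior point $\phi_0$. Put

$$q_t(\phi)=\eta(\phi)t^{\mathrm T}-\alpha(\phi),\qquad\tau(y,\phi)=E\{t(x)\mid y,\phi\},\qquad t_0=E\tau(y,\phi_0).$$

*Condition B.* For $t$ near $t_0$, the function $q_t$ has a unique maximizer $M(t)$, continuous in $t$, with $M(t_0)=\phi_0$. The matrix $D^2q_{t_0}(\phi_0)$ is negative definite. Near $\phi_0$, the function $\tau$ is continuous in $\phi$ and has an integrable envelope.

Thus the complete-data problem is regular, while the observed-data problem may be singular. The EM step is $\phi\mapsto M(P_n\tau(y,\phi))$, and the population step replaces $P_n$ by $E$.

*Theorem 4.* Assume Condition A at $\phi_0$ and Condition B. There are a closed ball $\mathcal C$ about $\phi_0$ and a radius $\rho_0>0$ with the following property. If $p_n=o(n)$, then w.h.p. every EM sequence starting within $\rho_0$ of $\phi_0$ stays in $\mathcal C$ and satisfies (3.8) and (3.9) for $p\le p_n$. For each fixed starting value, (3.11) holds with $\bar\phi^{(p)}$ the population EM sequence.

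If $\chi^2\ge c|\phi-\phi_0|^m$ near $\phi_0$ for an integer $m\ge2$, then (3.8) and (3.9) hold for all $p$. In that case the sequence converges, and $|\phi^{(p)}-\phi_0|\le C(\varepsilon_p+w)^{1/m}$.

*Proof.* Choose a ball $\mathcal C$ on which Condition A holds, and a neighbourhood $\mathcal T$ of $t_0$, so that $-CI\le D^2q_t\le-2\lambda I$ on $\mathcal C$ and $M(t)\in\operatorname{int}\mathcal C$ for all $t\in\mathcal T$. By the uniform law of large numbers, there is a smaller ball, of radius $\rho$, on which w.h.p. $P_n\tau(y,\phi)\in\mathcal T$.

A step from $\phi$ in the smaller ball lands at some $\phi'\in\mathcal C$ with $Dq_t(\phi')=0$, where $t=P_n\tau(y,\phi)$. Its gain in $Q$ is at least $\lambda|\phi'-\phi|^2$, and $|DL(\phi)|=|Dq_t(\phi)|\le C|\phi'-\phi|$. Hence (2.3) and (2.2) hold.

Take $\rho_0<\rho/2$ so small that $K\le\kappa<\kappa_0$ at all the starting values. Suppose that the iterates before $p\le p_n$ lie in the smaller ball. Then (3.9) and (3.2) give

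$$|\phi^{(p)}-\phi^{(0)}|\le C\{\chi^2(\phi^{(0)})+w\}^{1/m}+C(p_nw)^{1/2}.$$

If $\rho_0$ is small, this is w.h.p. less than $\rho/2$. By induction the sequence stays in the smaller ball, and Theorem 2 applies. Convergence to the population iterate for each fixed $p$ follows by induction from the uniform law and the continuity of $M$. Thus Theorem 3 applies.

Under the growth condition, monotonicity and (3.2) give

$$c|\phi^{(p)}-\phi_0|^m\le\chi^2(\phi^{(p)})\le C\{\chi^2(\phi^{(0)})+w\}.$$

This keeps the sequence in the smaller ball for every $p$. ∎

Theorem 4 covers exploratory factor analysis at any point with positive uniquenesses, whatever the rank of the true loadings. It also covers normal mixtures with unknown covariance matrices at any point with positive weights and non-singular covariances, however many components coincide.

In both cases Condition B follows from the usual closed-form M-step. On a complex ball of small radius $\delta$, both $A$ and $B$ are at most $C\exp(C\delta|y|^2)$, which gives Condition A. For factor analysis, (3.11) is a large-sample form of DLR's remark that the algorithm settles at a particular point of the ridge.

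In the example (1.1), take $\mathcal C=[-2,2]$. Since $|\phi^{(p)}|\le P_n|y|$ for $p\ge1$, this set w.h.p. contains all iterates after the starting value. Here $R=e^{-\phi^2/2}\cosh(\phi y)$, so Condition A holds and $\chi^2=\cosh(\phi^2)-1\ge\phi^4/2$. The gain in $Q$ is $\frac12|DL|^2$. Finally $DK=\phi-E\{y\tanh(\phi y)\}$ vanishes only at 0, so $\kappa_0=\infty$. Theorem 2 with $m=4$ gives (1.2) from every starting value.

### 4.2. *Latent Class and Other Finite Models*

Suppose that $x$ takes finitely many values, and that $f(x\mid\phi)$ is a product of entries of finitely many unrestricted probability vectors. Latent class models and discrete Bayesian networks with hidden nodes have this form. Assume that $g_0$ is positive on every observable cell. The true parameter may lie on the boundary.

Write each probability vector as $\theta_j=u_j^2/\sum_lu_l^2$, and represent it by a unit vector $u$. Let $\mathcal C$ be the set of parameters at which all cell probabilities are at least $\delta$. Condition A holds because the sample space is finite.

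For small $\delta$, the set $\mathcal C$ contains all points with $K\le1$ and w.h.p. all points with $K_n\le2$. Indeed, once the cell frequencies are bounded below, a small cell probability forces a large discrepancy. Thus w.h.p. $\mathcal C$ contains the global maximizers, and every EM sequence with $K(\phi^{(0)})\le1$.

To check (2.2), consider one probability vector. Let $G_j=\partial L/\partial\theta_j$, with the entries treated as free variables, and put $\bar G=\sum\theta_jG_j$. The $G_j$ are non-negative and bounded on $\mathcal C$. The M-step is $\theta_j'=\theta_jG_j/\bar G$, and $\partial L/\partial u_j=2u_j(G_j-\bar G)$. The gain in $Q$ from this vector is

$$\sum_j\theta_j\{G_j\log(G_j/\bar G)-G_j+\bar G\}\ge\frac{\sum_j\theta_j(G_j-\bar G)^2}{2\max_jG_j}\ge c\,|D_uL|^2.$$

If $\bar G=0$, both the gain and the gradient vanish. Summing over the vectors proves (2.2).

Hence Theorem 2(a) and Corollary 2 hold for ordinary EM started where $K$ is below a fixed positive level, with the maximum taken over the whole parameter space. Condition (2.3) may fail when a class empties, and we make no claim about the parameters of such a class.

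### 4.3. *Over-fitted Normal Mixtures*

Let $g(y\mid\phi)=\sum_{j\le J}\theta_jN(y;\mu_j,I)$ in any fixed dimension, with the means restricted to a closed box. The M-step clips the weighted means to the box. Suppose that $g_0$ has at most $J$ components, with positive weights $\pi_l^0$ and distinct means $\nu_l$ in the interior of the box. Let $d_j$ be $\mu_j$ minus the nearest true mean. Here the exponent can be found explicitly.

*Theorem 5.* There are $\kappa>0$ and variables $W_n$ of bounded expectation such that, w.h.p., every EM sequence with $K(\phi^{(0)})\le\kappa$ satisfies (3.8) with $\varepsilon_p=(1+p)^{-2}$ for all $p$. Moreover, at the $p$th iterate,

$$\Big(\sum_j\theta_j|d_j|^2\Big)^{1/2}\le C\{(1+p)^{-1/2}+w^{1/4}\}.$$

Thus $O(\sqrt n)$ iterations attain the order $n^{-1/4}$ familiar from the theory of over-fitted mixtures (Chen, 1995).

*Proof.* Put $\psi(y,\mu)=N(y;\mu,I)/g_0(y)$, and let $\|\cdot\|_s$ be the $C^s$ norm on the box. With the weights written as in Section 4.2, the functions $A$, $B$ and $\|\psi(y,\cdot)\|_3$ are at most $Ce^{C|y|}$. So Condition A and (3.2) hold on the whole parameter space. Cauchy's formula shows, as for $\Xi$, that $n\|P_n\psi-1\|_3^2$ has bounded expectation. We add this variable to $W_n$.

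We shall show that, for small $\kappa$, the M-step gains at least $cK_n^{3/2}$ whenever $2w\le K_n\le2\kappa$. This is (3.10) with $m=4$, so the proof of Theorem 2(a) then applies. In this range (3.2) shows that $K_n$ is comparable with $\chi^2$, that $\sqrt w\le C\chi$, and that $\chi$ is small with $\kappa$.

For a function $h$ on the box, put $Sh=\sum\theta_jh(\mu_j)-\sum\pi_l^0h(\nu_l)$. Then $R-1=S\psi$. At every parameter value,

$$\sum_j\theta_j|d_j|^2\le C\chi,\qquad|Sh|\le C\chi\|h\|_2. \tag{4.3.1}$$

To see this we use polynomial test functions, as in the method of moments (Wu and Yang, 2020). Every polynomial $h(\mu)$ is the mean of a polynomial $\tilde h(y)$ under $N(\mu,I)$. Hence $|Sh|=|E\{\tilde h(R-1)\}|\le C_h\chi$. The choice $h=\prod_l|\mu-\nu_l|^2$ gives the first inequality. For the second, subtract from $h$ a polynomial of bounded degree with the same value and gradient at each $\nu_l$, and apply the first inequality to the remainder. The first inequality also shows that the last assertion of the theorem follows from (3.8).

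Fix a small $\delta>0$. Let cluster $l$ consist of the components within $\delta$ of $\nu_l$, and call the other components far. Write $\pi_l=\pi_l^0+s_l$ for the weight of cluster $l$, and $v_l=\sum\theta_jd_j$ for its first moment. By (4.3.1), the far weight is at most $C_\delta\chi$. Applying (4.3.1) to cut-off versions of 1 and $\mu-\nu_l$ gives $|s_l|+|v_l|\le C_\delta\chi$.

Define a direction in the parameter space as follows. For far components put $\dot\theta_j=-\theta_j$ and $\dot\mu_j=0$. In cluster $l$ put

$$\dot\theta_j=-\theta_js_l/\pi_l,\qquad\dot\mu_j=-\tfrac12d_j-\tfrac12v_l/\pi_l.$$

Then $\sum\dot\theta_j=0$. For small $\chi$, steps of length $\zeta\le\frac12$ in this direction are feasible.

Let $\dot S$ be the derivative of $S$ in this direction. The far terms cancel in $\dot S+S$. By Taylor expansion about $\nu_l$, cluster $l$ contributes

$$s_lh(\nu_l)+Dh(\nu_l)[v_l]+\tfrac12\sum\theta_jD^2h(\nu_l)[d_j,d_j]$$

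to $Sh$, and the negative of this to $\dot Sh$. In each case the error is at most $(C\sum\theta_j|d_j|^3+C_\delta\chi^2)\|h\|_3$. Hence

$$|(\dot S+S)h|\le\omega\|h\|_3,\qquad\omega=C\delta\chi+C_\delta\chi^2, \tag{4.3.2}$$

where $C$ does not depend on $\delta$.

Put $e(y)=(\dot S+S)\psi(y,\cdot)$, so that $\dot R=1-R+e$. The derivative of $L$ in our direction is

$$\dot L=P_n(1/R-1)+P_ne-P_n\{e(R-1)/R\}.$$

The first term is at least $K_n$, since $1/R-1\ge-\log R$. Both $S$ and $\dot S$ annihilate constants, so $|P_ne|\le\omega\|P_n\psi-1\|_3\le\omega\sqrt w$. By (4.3.1), (4.3.2) and the law of large numbers for $e^{C|y|}$, the last term is w.h.p. at most $C\omega\chi$ in absolute value. Choosing first $\delta$ and then $\kappa$ small gives $\dot L\ge K_n/2$.

Along the same line, $Q(\cdot\mid\phi)$ has initial slope $\dot L$. The updated weights satisfy $\theta_j'=\theta_jP_n\{\psi(y,\mu_j)/R\}\le C\theta_j$ w.h.p. For $\zeta\le\frac12$, the second derivative of $Q$ along the line is therefore at least

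$$-C\sum_{j:\,\theta_j>0}\big(\dot\theta_j^2/\theta_j+\theta_j|\dot\mu_j|^2\big)\ge-C_\delta\chi.$$

A step with $\zeta$ a small multiple of $\chi$ gains at least $c\chi^3\ge cK_n^{3/2}$. The M-step gains no less. ∎

### 4.4. *Two Bounds that Cannot be Improved*

Let $y\sim N(\mu(\phi),I)$. Complete each observation with an independent unobserved $N(\phi,I)$ vector. The M-step then maximizes $L(\phi')-\frac12|\phi'-\phi|^2$, as in the proximal interpretation of Chrétien and Hero (2000). Consequently

$$\phi'-\phi=DL(\phi'),\qquad L(\phi')-L(\phi)\ge\tfrac12|\phi'-\phi|^2. \tag{4.4.1}$$

For polynomial $\mu$, Conditions A and B hold, the M-step being projection onto the graph of $\mu$. In both examples $\phi_0=0$, and $\bar y$ denotes the sample mean.

*The rate in Theorem 2.* Take $\mu(\phi)=\phi^j$ with $j\ge2$. Then $\chi^2=\exp(\phi^{2j})-1$ and $m=2j$. Start at a small fixed $\phi^{(0)}>0$, and work on the event $|\bar y|\le n^{-1/2}$, whose probability is a positive constant.

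While $\phi^j\ge n^{-1/2}$, the available gain is at most $2\phi^{2j}$. By (4.4.1) and monotonicity, $\phi/2\le\phi'\le\phi$. The first relation in (4.4.1) then gives $\phi-\phi'\le C\phi^{2j-1}$. So $\phi^{2-2j}$ grows by at most a constant per step, and by induction

$$\chi^2(\phi^{(p)})\ge c(1+p)^{-m/(m-2)}\qquad\text{for }p\le c'n^{1-2/m}.$$

The exponent in (3.8) is therefore exact. Since $j$ is arbitrary, no power of $n$ below the first bounds the number of iterations in all models.

*The range in Theorem 3.* Take $\phi=(a,b)$ and $\mu(\phi)=(a,ab)$, so that the ridge is the line $a=0$. Started at the origin, the population iteration never moves.

Put $(z_1,z_2)=\sqrt n\,\bar y$ and $s=\sqrt n\,a$. Work on the event $z_1,z_2\in[1,2]$, whose probability is again a positive constant. We have

$$\sqrt n\,\partial_aL=z_1+bz_2-s(1+b^2),\qquad n\,\partial_bL=s(z_2-sb).$$

Suppose that $|b|\le0.1$. If the first expression is at most $\frac12$ in absolute value, then $0.29\le s\le2.7$, and the second exceeds $\frac15$. Thus $|DL|\ge1/(5n)$ throughout the strip $|b|\le0.1$.

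By (4.4.1), each step that ends in the strip gains at least $1/(50n^2)$. The total gain available from the origin is at most $4/n$. The sample iteration therefore leaves the strip within $200n+1$ steps, and (3.11) fails if $p_n=o(n)$ is weakened to $p_n=O(n)$.

## REFERENCES

ABSIL, P.-A., MAHONY, R. and ANDREWS, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, **16**, 531–547.

ATTOUCH, H. and BOLTE, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, **116**, 5–16.

BALAKRISHNAN, S., WAINWRIGHT, M. J. and YU, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.*, **45**, 77–120.

BIERSTONE, E. and MILMAN, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, **67**, 5–42.

BOYLES, R. A. (1983). On the convergence of the EM algorithm. *J. R. Statist. Soc.* B, **45**, 47–50.

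CHEN, H., FAN, J. and SO, A. M.-C. (2026). A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

CHEN, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

CHRÉTIEN, S. and HERO, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Trans. Inform. Theory*, **46**, 1800–1810.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc.* B, **39**, 1–38.

DWIVEDI, R., HO, N., KHAMARU, K., WAINWRIGHT, M. J., JORDAN, M. I. and YU, B. (2020a). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*, **48**, 3161–3182.

—— (2020b). Sharp analysis of expectation-maximization for weakly identifiable models. *Proc. AISTATS*.

FEEHAN, P. M. N. (2019). Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. *Geom. Topol.*, **23**, 3273–3313.

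HIRONAKA, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. Math.*, **79**, 109–326.

HO, N., KHAMARU, K., DWIVEDI, R., WAINWRIGHT, M. J., JORDAN, M. I. and YU, B. (2020). Instability, computational efficiency and statistical accuracy. arXiv:2005.11411.

JENNRICH, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.*, **40**, 633–643.

KUNSTNER, F., KUMAR, R. and SCHMIDT, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. AISTATS*; arXiv:2011.01170.

ŁOJASIEWICZ, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. Paris: CNRS.

NOLL, D. (2025). Alternating Bregman projections and convergence of the EM algorithm. Preprint.

REN, T., CUI, F., ATSIDAKOU, A., SANGHAVI, S. and HO, N. (2022). Towards statistical and computational complexities of Polyak step size gradient descent. *Proc. AISTATS*.

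VAIDA, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica*, **15**, 831–840.

WATANABE, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge: Cambridge University Press.

WU, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.*, **11**, 95–103.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

WU, Y. and ZHOU, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Statist. Learn.*, **4**, 143–220.

XU, W., FAZEL, M. and DU, S. S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *Proc. NeurIPS*.

ZHOU, M., XU, W., FAZEL, M. and DU, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. Preprint.
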